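\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bg}{{\bf g}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Over-the-Air Federated Edge Learning: Minimax Rates for Arbitrary Sensing Schedules and the Minimum Sensing Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the sensing powers limit the convergence of over-the-air federated edge learning (Air-FEEL) with integrated sensing, communication, and computation (ISCC). The convergence theorem of Wen \emph{et al.} linearizes the gradient in the sensing noise, and its conclusion can fail for the true gradient. We keep their four assumptions on the loss and remove the linearization. For an arbitrary schedule of sensing powers and clutter levels, we characterize the minimax squared gradient norm, up to absolute constants, by a single integral of the schedule. The characterization covers all errors below a constant fraction of the gradient variance. A one-pass multilevel scheme attains it. The converse applies to every learner, even one that knows the loss, reuses all samples, and has unlimited computation and communication. As a consequence, the least sensing energy that guarantees gradient norm $\eps$ in all dimensions is $\Theta(\eps^{-4}\ln^2(1/\eps))$, and adaptive power control cannot lower it. With a fixed number $m$ of power levels, the least energy is $\Theta(\eps^{-4-2/m})$.
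\end{abstract}

\section{Introduction}

Edge devices that sense their own training data pay for its quality in energy, since a stronger probing signal yields a cleaner sample. Integrated sensing, communication, and computation (ISCC) aims to spend such resources where they help learning most. This requires knowing how the attainable training error depends on the sensing powers.

For over-the-air federated edge learning (Air-FEEL), Wen \emph{et al.} \cite[Theorem~1]{wen} bound the average squared gradient norm over $T$ rounds by
\begin{equation}\label{eq:wen}
G_T=\frac{2L\Delta}{\sqrt T}+\frac1{T^{3/2}}\sum_{t=0}^{T-1}\bigg\{\frac{\delta_u^2}{\eta^{(t)}}+\sum_{k=1}^K\frac{b_k^{(t)}}{(b^{(t)})^2}\Big[\sigma^2+A^2\Big(\delta_{k,c}^2+\frac{\delta_s^2}{P_{k,s}^{(t)}}\Big)\Big]\bigg\}.
\end{equation}
Here $b_k^{(t)}$ and $P_{k,s}^{(t)}$ are the batch size and sensing power of device $k$, $b^{(t)}=\sum_kb_k^{(t)}$, and the other symbols are defined in Sections~\ref{sec:model} and~\ref{sec:conv}. Their proof replaces the gradient by its first-order expansion in the sensing noise, which makes it unbiased. The gradient that a device actually computes is biased, and larger batches do not reduce the bias. This paper finds the rate that replaces \eqref{eq:wen} for the true gradient.

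\subsection{Related Works}

Joint design of sensing, computation, and communication for federated learning was studied in \cite{liu}. Sensing noise enters the analysis in \cite{wen} and, for vertical learning, in \cite{cao}. Karbalayghareh \emph{et al.} \cite{karb1,karb2} allow richer noise models, local steps, and accumulated data, but they also assume that the sensing perturbation of the gradient has mean zero. These works give upper bounds for particular algorithms. For a restricted class of very smooth losses, Dufraiche \emph{et al.} \cite{duf} remove the bias of Gaussian input noise by inverting the Weierstrass transform. The assumptions of \cite{wen} do not provide that smoothness.

Our algorithm is assembled from known ideas. Adding artificial noise to noisy covariates goes back to Cook and Stefanski \cite{simex}, and telescoping across accuracies is multilevel Monte Carlo \cite{giles}. Hu \emph{et al.} \cite{hu} apply multilevel gradients to optimization with biased oracles. The squared logarithm is familiar from multilevel upper bounds. Our main task is to prove that no other use of the sensed data does better.

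Lower bounds for finding stationary points are known for exact \cite{carmon}, stochastic \cite{arj}, and biased \cite{shyam} oracles, and for oracles that can revisit samples \cite{chen}. They count oracle calls. They do not bound sensing energy, because a stored sample can be processed indefinitely at no sensing cost. The appropriate model is the global oracle, which Foster \emph{et al.} \cite{foster} study for convex losses and clean samples. We know of no earlier converse for sensing energy in this model.

\subsection{Contributions}

Let $n(r)$ be the number of samples whose gradient distortion, defined in \eqref{eq:dist}, is at most $r$. The results are as follows.
\begin{itemize}
\item {\bf Convergence Without Linearization}: We bound the error of a multilevel Air-FEEL scheme under an arbitrary sensing schedule (Theorem~\ref{thm:upper}). The scheme uses each sample in one round and needs one aggregation per round.

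\item {\bf Minimax Rate of Each Schedule}: Let $\eps_*$ be the least $\eps$ with
\[
L\Delta\int_\eps^\sigma\frac{r\,dr}{n(r)}\le\eps^4 .
\]
Whenever $\eps_*\le\sigma/2$, the minimax squared gradient norm is within absolute constants of $\min\{\eps_*^2,L\Delta\}$ (Theorem~\ref{thm:minimax}). This is the main result.

\item {\bf Minimum Sensing Energy}: With $m$ power levels, the least energy for gradient norm $\eps$ is of order
\[
\frac{\tau_sL\Delta A^2\delta_s^2}{\eps^4}\Big[m\sinh\frac{\ln(\sigma/\eps)}m\Big]^2 ,
\]
uniformly in $m$ (Theorem~\ref{thm:energy}). The limit $m\to\infty$ is also optimal among adaptive schemes, including its factor $\ln^2(\sigma/\eps)$.
\end{itemize}

\section{System Model}\label{sec:model}

\subsection{ISCC-based Air-FEEL System}

A server and $K$ devices seek a stationary point of
\[
F(\bw)=\E_{\bx\sim\mathcal P}[\cF(\bw;\bx)],\qquad \bw\in\mathbb R^N,\quad \bx\in\mathbb R^d,
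\]
starting from $\bw^{(0)}={\bf 0}$. As in \cite{wen}, the data are homogeneous. We take this to mean that all clean samples are independent draws from one unknown law $\mathcal P$.

\subsection{Sensing Model}

If device $k_i$ senses sample $i$ at power $P_i>0$, it spends time $\tau_s$ and energy $\tau_sP_i$, and observes
\[
\hat\bx_i=\bx_i+{\bf c}_i+{\bf n}_i/\sqrt{P_i}.
\]
The residual clutter is ${\bf c}_i\sim\cN({\bf 0},\delta_{k_i,c}^2\Sigma)$ and the sensing noise is ${\bf n}_i\sim\cN({\bf 0},\delta_s^2\Sigma)$, where $\operatorname{tr}\Sigma=1$ and $\delta_s>0$. These vectors are independent of each other, of the data, and across samples. Independence across samples is also what the variance calculation of \cite{wen} uses. That paper specifies only the traces of the covariances. We take the covariances to be known and to share the shape $\Sigma$. White noise, $\Sigma={\bf I}/d$, suffices for our converse.

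With $A$ as in Assumption~\ref{as:hess} below, define the \emph{distortion} of a sample and the counting function of the distortions by
\begin{equation}\label{eq:dist}
r_i=A\sqrt{\delta_{k_i,c}^2+\delta_s^2/P_i},\qquad n(r)=\#\{i:r_i\le r\}.
\end{equation}
A \emph{schedule} is a deterministic list $(k_i,P_i)_{i=1}^n$. Its energy is $\tau_s\sum_iP_i$.

\subsection{Local Computation Model}

Fix $0<\eps\le\sigma/2$, with $\sigma$ as in Assumption~\ref{as:var}, and a number of rounds $1\le T\le n(2\eps)$. Put $J=\lfloor\log_2(\sigma/\eps)\rfloor$ and $\rho_l=2^l\eps$ for $1\le l\le J$. Sort the samples by distortion and assign them cyclically to the $T$ rounds. Each sample stays on its device and is sensed in or before its round.

In a given round $t$, let $\mathcal B_l$ be the set of assigned samples with $r_i\le\rho_l$. These sets increase with $l$, and
\begin{equation}\label{eq:batch}
|\mathcal B_l|\ge\lfloor n(\rho_l)/T\rfloor\ge n(\rho_l)/(2T).
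\end{equation}
The device holding sample $i$ draws an independent ${\bf v}_i\sim\cN({\bf 0},\Sigma)$. For each $l$ with $i\in\mathcal B_l$, it degrades the sample to distortion $\rho_l$ and computes
\[
\bg_{i,l}=\nabla_\bw\cF\Big(\bw^{(t)};\ \hat\bx_i+A^{-1}\sqrt{\rho_l^2-r_i^2}\;{\bf v}_i\Big).
\]
It then forms ${\bf y}_{i,l}=\bg_{i,l}-\bg_{i,l+1}$ for $l<J$, and ${\bf y}_{i,J}=\bg_{i,J}$.

\subsection{Aggregation via AirComp}

Each device transmits the sum of its own terms ${\bf y}_{i,l}/|\mathcal B_l|$. Over-the-air computation (AirComp), with the channel alignment of \cite{wen}, gives the update
\begin{equation}\label{eq:update}
\tilde\bg^{(t)}=\sum_{l=1}^J\frac1{|\mathcal B_l|}\sum_{i\in\mathcal B_l}{\bf y}_{i,l}+\frac{{\bf n}_u^{(t)}}{\sqrt{\eta^{(t)}}},\qquad
\bw^{(t+1)}=\bw^{(t)}-\alpha\tilde\bg^{(t)}.
\end{equation}
Here $\eta^{(t)}$ is the receive power, and ${\bf n}_u^{(t)}$ is independent zero-mean noise with $\E\|{\bf n}_u^{(t)}\|^2=\delta_u^2$. Write $\nu^2=T^{-1}\sum_t\delta_u^2/\eta^{(t)}$. The output is drawn uniformly from $\bw^{(0)},\dots,\bw^{(T-1)}$.

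\section{Convergence Analysis}\label{sec:conv}

\subsection{Basic Assumptions and the Effect of Linearization}

We use the four assumptions of \cite{wen}, with positive constants $A,\sigma,\Delta,L$.

\begin{assumption}[Bounded Mixed Hessian]\label{as:hess}
$\|\nabla_\bx\nabla_\bw\cF(\bw;\bx)\|_{\rm F}\le A$ for all $\bw,\bx$.
\end{assumption}
\begin{assumption}[Clean Gradients]\label{as:var}
For every $\bw$ and for $\bx\sim\mathcal P$, the vector $\nabla_\bw\cF(\bw;\bx)$ has mean $\nabla F(\bw)$, and $\E\|\nabla_\bw\cF(\bw;\bx)-\nabla F(\bw)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Bounded Gap]\label{as:gap}
$F({\bf 0})-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
$F({\bf v})\le F(\bw)+\langle\nabla F(\bw),{\bf v}-\bw\rangle+\frac L2\|{\bf v}-\bw\|^2$ for all ${\bf v},\bw$.
\end{assumption}

These assumptions do not imply \eqref{eq:wen} for the true gradient. Take $N=d=1$, let the clean data be $x=0$, give all samples distortion $r$, and set
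\[
\cF(w;x)=Lw^2/2+rw\big(1-\cos(Ax/r)\big).
\]
All four assumptions hold, and $F'(w)=Lw$. The gradient at a sensed sample has mean $Lw+(1-e^{-1/2})r$. With the learning rate $1/(L\sqrt T)$, the iterates of \cite{wen} therefore satisfy
\[
\E F'(w^{(t)})=-(1-e^{-1/2})\,r\,\big[1-(1-T^{-1/2})^t\big].
\]
Hence $\liminf_TT^{-1}\sum_{t<T}\E|F'(w^{(t)})|^2\ge0.15\,r^2$, although $G_T\to0$ at fixed receive power.

\subsection{Bias and Variance of the Global Gradient Vector}

With the convention $1/0=\infty$, define
\begin{equation}\label{eq:I}
\cI(\eps)=\int_\eps^\sigma\frac{r\,dr}{n(r)},\qquad
\eps_*=\min\{\eps\in(0,\sigma]:L\Delta\,\cI(\eps)\le\eps^4\}.
\end{equation}
The minimum exists because $\cI$ is nonincreasing and right-continuous, with $\cI(\sigma)=0$ and $\cI(0+)>0$.

\begin{lemma}[Bias and Variance]\label{lem:bv}
Conditionally on $\bw^{(t)}$,
\[
\|\E\tilde\bg^{(t)}-\nabla F(\bw^{(t)})\|\le2\eps,\qquad
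\E\|\tilde\bg^{(t)}-\E\tilde\bg^{(t)}\|^2\le192\,T\,\cI(\eps)+\delta_u^2/\eta^{(t)}.
\]
\end{lemma}
\begin{proof}
The input of $\bg_{i,l}$ is $\bx_i$ plus independent $\cN({\bf 0},\rho_l^2\Sigma/A^2)$ noise. So ${\bf m}_l=\E\bg_{i,l}$ does not depend on $i$. By Assumption~\ref{as:hess}, the gradient is $A$-Lipschitz in $\bx$, which gives
\begin{equation}\label{eq:lip}
\E\|\bg_{i,l}-\nabla_\bw\cF(\bw^{(t)};\bx_i)\|^2\le\rho_l^2.
\end{equation}
The means in \eqref{eq:update} telescope to ${\bf m}_1$. By \eqref{eq:lip}, this is within $\rho_1=2\eps$ of $\nabla F(\bw^{(t)})$.

By \eqref{eq:lip}, the standard deviation of ${\bf y}_{i,l}$ is at most $\rho_l+\rho_{l+1}=3\rho_l$ if $l<J$. It is at most $\sigma+\rho_J\le3\rho_J$ if $l=J$. Different samples are independent. For $l\le l'$, the averages at levels $l$ and $l'$ share $|\mathcal B_l|$ samples, so the trace of their covariance is at most $9\rho_l\rho_{l'}/|\mathcal B_{l'}|$. Since $\sum_{l\le l'}\rho_l\le2\rho_{l'}$, the variance of the double sum in \eqref{eq:update} is at most
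\[
36\sum_l\frac{\rho_l^2}{|\mathcal B_l|}\le72T\sum_l\frac{\rho_l^2}{n(\rho_l)}\le192T\sum_l\int_{\rho_l/2}^{\rho_l}\frac{r\,dr}{n(r)}\le192T\,\cI(\eps).
\]
Here we used \eqref{eq:batch} and the monotonicity of $n(r)$. The channel noise adds $\delta_u^2/\eta^{(t)}$.
\end{proof}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le\sigma/2$, $\cI(\eps)<\infty$, and $1\le T\le n(2\eps)$. Put $V=192T\cI(\eps)+\nu^2$ and $\alpha=\min\{1/L,\sqrt{2\Delta/(LTV)}\}$. Under Assumptions~\ref{as:hess}--\ref{as:smooth}, the iteration \eqref{eq:update} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bw^{(t)})\|^2\le4\eps^2+\frac{2L\Delta}T+\sqrt{8L\Delta\Big(192\,\cI(\eps)+\frac{\nu^2}T\Big)}.
\]
If $\eps_*\le\eps\le\min\{\sigma/2,\sqrt{L\Delta}\}$, then $T=\lfloor L\Delta/\eps^2\rfloor$ is allowed. With this $T$ and with $\nu\le\eps$, the bound is at most $48\eps^2$.
\end{theorem}
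\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Matching Converse}

A \emph{learner} is any randomized map from the sensed samples to a model $\hat\bw$. It may depend on the loss, the noise laws, and the schedule, but not on $\mathcal P$. The minimax error of a schedule is
\[
R^*=\sup_{N,d,\Sigma,\cF}\ \inf_{\text{learner}}\ \sup_{\mathcal P}\ \E\|\nabla F(\hat\bw)\|^2,
\]
where the suprema are subject to Assumptions~\ref{as:hess}--\ref{as:smooth}. An \emph{adaptive learner} also uses its past observations to choose each $(k_i,P_i)$ and to decide when to stop. Its counting function $n(r)$ is random.

All our lower bounds follow from the next lemma.

\begin{lemma}[Weighted Converse]\label{lem:conv}
There is an absolute constant $c_0>0$ with the following property. Let $0<\eps\le\min\{\sigma,\sqrt{L\Delta}\}$, and put $s_l=8^l\eps$ for $0\le l\le\bar J=\lfloor\log_8(\sigma/\eps)\rfloor$. Let $q_l\in[0,1]$ satisfy
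\begin{equation}\label{eq:q}
\sum_ls_l\sqrt{q_l}\ge\eps.
\end{equation}
For every $n\ge1$, there are a loss and a finite family of data laws, satisfying Assumptions~\ref{as:hess}--\ref{as:smooth}, for which the following holds under white noise. If an adaptive learner takes at most $n$ samples and obeys
\begin{equation}\label{eq:budget}
\E\sum_lq_l\,n(s_l)\le L\Delta/\eps^2
\end{equation}
under each law of the family, then $\E\|\nabla F(\hat\bw)\|^2\ge c_0\eps^2$ under one of them.
\end{lemma}
\begin{proof}
See Appendices~\ref{app:tree} and~\ref{app:conv}.
\end{proof}

The hard objective is an average of many components. Making the gradient of one component small requires about $L\Delta/\eps^2$ independent pieces of information, which we call keys. At scale $s_l$, each sample carries keys for a fraction $q_l$ of the components. They can be read only if the distortion is at most $s_l$. Thus \eqref{eq:budget} limits the number of keys read per component, while \eqref{eq:q} lets the scales together supply a gradient of order $\eps$.

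\begin{theorem}[Minimax Rate of a Schedule]\label{thm:minimax}
There is an absolute constant $c>0$ such that every schedule satisfies $R^*\ge c\min\{\eps_*^2,L\Delta\}$. If $\eps_*\le\sigma/2$, then
\[
c\min\{\eps_*^2,L\Delta\}\le R^*\le48\min\{\eps_*^2,L\Delta\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

\begin{remark}[Role of the Power Distribution]
The bound \eqref{eq:wen} depends on a weighted average of the $r_i^2$. The true rate depends on their distribution over all scales between $\eps_*$ and $\sigma$. In particular, $\eps_*\ge\min\{\sigma,\min_ir_i\}$, so clutter and a peak power limit impose an error floor. The floor is set by the best samples, and poorer samples still help. For example, if $n_1$ samples have distortion at most $\eps$ and $n_2$ others have distortion $r\in(\eps,\sigma)$, then $2\cI(\eps)\le r^2/n_1+\sigma^2/(n_1+n_2)$.
\end{remark}

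\section{Joint Batch Size and Sensing Power Optimization}

\subsection{Problem Formulation}

We now minimize the sensing energy needed for a prescribed error. Assume that the devices share a clutter level $\delta_c$ and that the schedule may use at most $m$ distinct powers. Both the powers and the number of samples at each power are free. Let
\begin{equation}\label{eq:range}
0<\eps\le\min\{\sigma/e,\sqrt{L\Delta}\},\qquad \ell=\ln(\sigma/\eps)\ge1,
\end{equation}
and define
\[
E_m(\eps)=\frac{\tau_sL\Delta A^2\delta_s^2}{\eps^4}\,m^2\sinh^2\frac\ell m,\qquad
E_\infty(\eps)=\frac{\tau_sL\Delta A^2\delta_s^2}{\eps^4}\,\ell^2 .
\]

\subsection{Order-Optimal Solution}

Suppose that $A\delta_c\le\eps/2$. By Theorem~\ref{thm:minimax}, this condition is necessary up to a constant. Put $m'=\min\{m,\lfloor\ell\rfloor\}$ and $a_j=\eps e^{j\ell/m'}$. For $j=1,\dots,m'$, sense
\begin{equation}\label{eq:design}
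n_j=\Big\lceil\frac{L\Delta\,a_j^2}{\eps^4}\min\{m',2^{m'-j+1}\}\Big\rceil
\quad\text{samples at power}\quad
\frac{A^2\delta_s^2}{a_{j-1}^2-A^2\delta_c^2}.
\end{equation}
These samples have distortion $a_{j-1}$.

\begin{theorem}[Minimum Sensing Energy]\label{thm:energy}
There are absolute constants $c,C>0$ such that the following hold under \eqref{eq:range}.
\begin{enumerate}
\item Let $1\le m\le\infty$ and $A\delta_c\le\eps/2$. The schedule \eqref{eq:design} uses energy at most $CE_m(\eps)$ and at most $6L\Delta\sigma^2/\eps^4$ samples. It has $\eps_*\le\eps$, so Theorem~\ref{thm:upper} gives error at most $48\eps^2$ when $\nu\le\eps$.
\item Every schedule with at most $m<\infty$ powers and energy at most $E_m(\eps)$ has $R^*\ge c\eps^2$.
\item For every $n$ there is a loss with the following property. Every adaptive learner that takes at most $n$ samples, and spends expected energy at most $E_\infty(\eps)/9$ under each admissible data law, has error at least $c\eps^2$ under one such law.
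\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

\begin{remark}[Gain from Power Control]
Within \eqref{eq:range}, scaling $\eps$ by a constant changes $E_m(\eps)$ by a bounded factor, uniformly in $m$. So the minimum energy is $\Theta(E_m(\eps))$ once $\eps/\min\{\sigma,\sqrt{L\Delta}\}$ and $A\delta_c/\eps$ are below an absolute constant. One power level costs $\Theta(\eps^{-6})$ and two cost $\Theta(\eps^{-5})$. About $\ln(\sigma/\eps)$ levels reach the optimum $\Theta(\eps^{-4}\ln^2(1/\eps))$. Without clutter or a peak limit, the best error at energy $E$ is therefore $\Theta(E^{-1/2}\ln E)$ as $E\to\infty$.
\end{remark}

\section{Conclusion}

We replaced the linearized convergence bound for ISCC-based Air-FEEL by the minimax rate of each sensing schedule, and derived from it the minimum sensing energy for any number of power levels. Like \eqref{eq:wen}, the guarantees are dimension-free. The hard instances have very large dimensions, which grow with the number of samples, so better rates may hold in fixed dimension or for smoother losses. We make no optimality claim for the uplink or computation energy.

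\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

This is the standard descent argument for biased gradients \cite{gl,as}. Condition on $\bw^{(t)}$, and write $\bg=\nabla F(\bw^{(t)})$ and ${\bf m}=\E\tilde\bg^{(t)}$. Let $V_t$ be the variance bound in Lemma~\ref{lem:bv}. Assumption~\ref{as:smooth} and $\alpha\le1/L$ give
\begin{align*}
\E F(\bw^{(t+1)})-F(\bw^{(t)})
&\le-\alpha\langle\bg,{\bf m}\rangle+\frac\alpha2\|{\bf m}\|^2+\frac{L\alpha^2}2V_t\\
&=-\frac\alpha2\|\bg\|^2+\frac\alpha2\|{\bf m}-\bg\|^2+\frac{L\alpha^2}2V_t .
\end{align*}
Take expectations and sum over $t$. By Lemma~\ref{lem:bv} and Assumption~\ref{as:gap}, the average squared gradient norm is at most $4\eps^2+2\Delta/(\alpha T)+L\alpha V$. For the stated $\alpha$, the last two terms total at most $2L\Delta/T+\sqrt{8L\Delta V/T}$. This proves the first claim.

If $\eps_*\le\eps\le\sigma/2$, then
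\[
\frac{3\eps^2}{2n(2\eps)}\le\cI(\eps)\le\frac{\eps^4}{L\Delta}.
\]
So $T=\lfloor L\Delta/\eps^2\rfloor\le n(2\eps)$. Since $\eps^2\le L\Delta$, we also have $T\ge L\Delta/(2\eps^2)$. For $\nu\le\eps$, the bound is at most $(4+4+\sqrt{8\cdot194})\eps^2\le48\eps^2$.

\section{Objectives That Require Many Keys}\label{app:tree}

This appendix builds the components used in Lemma~\ref{lem:conv}. Chain functions and soft truncation of the variable follow the approach of \cite{carmon}. The keys adapt the connectivity-based secret sharing of Benaloh and Rudich, described in \cite{beimel}. The lists hide a symbol among decoys, in the spirit of \cite{js}. Notation introduced here and in Appendix~\ref{app:conv} is local to these two appendices.

\begin{lemma}\label{lem:tree}
There is an absolute constant $C_0$ with the following property. Let $H\ge2$ and $n\ge1$ be integers, and let $\zeta\in(0,1)$. There exist a Euclidean space $W$, finite sets of \emph{secrets} $u$, \emph{lists} $\Lambda$, and \emph{keys} $\kappa$, a law of $\Lambda$ and a law of $\kappa$ for each $u$, and $C^1$ functions $U,G_u,f_\Lambda,h_{\Lambda,\kappa}$ on $W$, such that:
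\begin{enumerate}
\item[(a)] $\nabla G_u$ is $C_0$-Lipschitz, and $G_u(0)-\inf G_u\le C_0H$.
\item[(b)] For all $\Lambda$ and $\kappa$, $\nabla f_\Lambda$ is bounded and $\sup_w\|\nabla h_{\Lambda,\kappa}(w)\|\le C_0$.
\item[(c)] For all $u$ and $w$, if $\Lambda$ and $\kappa$ are drawn independently given $u$, then
\[
\E\|\nabla(U+f_\Lambda+h_{\Lambda,\kappa}-G_u)(w)\|^2\le\zeta^2 .
\]
\item[(d)] Let $u$ be uniform. If $\hat w$ is a randomized function of $n$ lists and $H-1$ keys, all independent given $u$, then
\[
\Pr\big(\|\nabla G_u(\hat w)\|^2<1/50\big)\le1/8 .
\]
\end{enumerate}
\end{lemma}

The proof uses a large integer $M$, a small $\tau\in(0,1/2)$, and a large integer $Q$, chosen in that order. Put $\xi=M^{-1/2}$. The letter $C$ denotes absolute constants. The letter $C'$ denotes constants that depend only on $H$ and $M$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

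\subsection{A Chain Function}

Let
\[
\psi(s)=1-\chi(s/2),\qquad \varphi(s)=(5-s)\chi(s/2),\qquad v(s)=\int_0^s(1-\chi(y))\chi(y/4)\,dy .
\]
The function $v$ is bounded and nondecreasing. Its derivative is $0$ on $[-1,1]$ and $1$ for $2\le|s|\le4$. For $z\in\mathbb R^H$, with $z_0=4$, define
\[
S(z)=\sum_{t=1}^H\psi(z_{t-1})\varphi(z_t),\qquad \Psi=\sqrt{1+S}.
\]
The Hessian of $S$ is tridiagonal with bounded entries, so its operator norm is at most $C$. Since $S\ge0$, it follows that $\|\nabla S\|^2\le CS$. Hence $\|\nabla^2\Psi\|\le C$, and $\|\nabla\Psi\|\le\gamma$ for an absolute constant $\gamma$. Moreover,
\begin{equation}\label{eq:push}
\partial_t\Psi(z)=-\frac{\psi(z_{t-1})}{2\Psi(z)}\qquad\text{if }|z_t|\le2.
\end{equation}
Set $\Phi(z)=\Psi(z)-(\gamma+1)\sum_{t=1}^Hv(z_t)$. Then $|\partial_t\Phi|\le C$, $\|\nabla^2\Phi\|\le C$, and $\Phi(0)-\inf\Phi\le CH$. We claim that
\begin{equation}\label{eq:chain}
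|z_H|\le2\quad\Longrightarrow\quad\sum_{t\ge1:\,|z_t|\le4}(\partial_t\Phi(z))^2\ge\frac1{32}.
\end{equation}
If $2\le|z_t|\le4$ for some $t\ge1$, then $\partial_t\Phi\le-1$ and the claim holds. Otherwise, let $k$ be the number of indices $t$ with $|z_{t-1}|\ge4$ and $|z_t|<2$. Then $k\ge1$ and $S\le7k$. By \eqref{eq:push} and $v'\ge0$, each such index has $\partial_t\Phi\le-1/(2\sqrt{1+7k})$. The sum in \eqref{eq:chain} is thus at least $k/(4+28k)\ge1/32$.

\subsection{The Objective and Property (a)}

Take the complete $M$-ary tree with leaves at height $1$ and root at height $H$. Let $\Pi$ be its set of root-to-leaf paths, and let $\pi_t$ be the node of $\pi\in\Pi$ at height $t$. A secret assigns a symbol $u_j\in\mathbb Z_Q$ to each node $j$.

A point $w\in W$ has a separate block $w_{\pi,t}\in\mathbb R^{\mathbb Z_Q}$ for each pair $(\pi,t)$. The norm is $\|w\|^2=\avg_\pi\sum_t\|w_{\pi,t}\|^2$, where $\avg_\pi$ is the average over $\Pi$. In this norm, the $\pi$-component of the gradient of $\avg_\pi\Gamma_\pi(w_\pi)$ is the ordinary gradient of $\Gamma_\pi$.

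For $R\ge9$, define $p(y)=\chi(\|y\|/R)\,y$ on $\mathbb R^{\mathbb Z_Q}$. Then $\|p\|\le2R$. The Jacobian $Dp$ and the Hessian of each coordinate of $p$ have operator norm at most $C$, uniformly in $R$ and $Q$. Fix an absolute $R$ such that $2(R-8)\ge1+\sup|\partial_t\Phi|\sup\|Dp\|$. Write $p_{\pi,t}=p(w_{\pi,t})$ and $z_{\pi,t}=p_{\pi,t}(u_{\pi_t})$, and set
\[
U(w)=\avg_\pi\sum_t(\|w_{\pi,t}\|-8)_+^2,\qquad G_u(w)=U(w)+\avg_\pi\Phi(z_\pi).
\]
The gradient of $U$ is $2$-Lipschitz, and $U\ge0=U(0)$. The Hessian of $\Phi(z_\pi)$ in $w_\pi$ is $(Dz_\pi)^\top\nabla^2\Phi\,Dz_\pi$ plus a block-diagonal matrix with blocks $\partial_t\Phi\,\nabla^2z_{\pi,t}$. Both have norm at most $C$. This proves (a).

We will also need the implication
\begin{equation}\label{eq:large}
|z_{\pi,H}|\le2\ \text{ for all }\pi\quad\Longrightarrow\quad\|\nabla G_u(w)\|^2\ge\frac3{128}>\frac1{50}.
\end{equation}
It suffices to check the bound for each $\pi$-component. If some $\|w_{\pi,t}\|\ge R$, that block of the gradient has norm at least $1$, by the choice of $R$. Otherwise $p$ is the identity near every block. Block $t$ of the gradient is then $\partial_t\Phi\,e_{u_{\pi_t}}$ plus a multiple of $w_{\pi,t}$, where $e_a$ denotes a standard basis vector. The multiple is zero if $\|w_{\pi,t}\|\le8$. If $\|w_{\pi,t}\|>8$ and $|z_{\pi,t}|\le4$, the part of $e_{u_{\pi_t}}$ orthogonal to $w_{\pi,t}$ has squared norm at least $3/4$. So each block with $|z_{\pi,t}|\le4$ contributes at least $\frac34(\partial_t\Phi)^2$, and \eqref{eq:chain} gives \eqref{eq:large}.

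\subsection{Lists, Keys, and Property (b)}

A list consists of a set $\Lambda_j\subseteq\mathbb Z_Q$ for each node $j$. Given $u$, the set $\Lambda_j$ contains $u_j$. It contains each other symbol with probability $\tau^{10}$, independently over symbols and nodes.

To draw a key, \emph{mark} each non-root node independently with probability $\xi$. Call a node \emph{alive} if neither it nor any ancestor is marked. The key records:
\begin{itemize}
\item all the marks;
\item the symbol $u_j$ of every alive leaf $j$;
\item the difference $y_c=u_j-u_c$ for every marked child $c$ of an alive node $j$.
\end{itemize}

From $(\Lambda,\kappa,w)$ we form weights $\mu_j(a)$ that serve as a guess of $u_j$. If $j$ is not alive, let $\mu_j=0$. If $j$ is an alive leaf, let $\mu_j$ be the indicator of its recorded symbol. If $j$ is alive and has height $t\ge2$, let
\[
B_j(a)={\bf 1}\{a\in\Lambda_j\}\sum_{\substack{c\text{ marked}\\\text{child of }j}}\ \sum_{\pi\ni c}\big[1-\chi(p_{\pi,t-1}(a-y_c))\big],\qquad
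\mu_j(a)=\frac{B_j(a)}{\xi+\sum_{a'}B_j(a')}.
\]
At most $4R^2/r^2$ entries of any $p_{\pi,t}$ have absolute value $r$ or more. Taking $r=1$ gives $\sum_a\|\nabla B_j(a)\|\le C'$. Therefore, for every node and every $w$,
\begin{equation}\label{eq:mu}
\mu_j\ge0,\qquad\sum_a\mu_j(a)\le1,\qquad\sum_a\|\nabla\mu_j(a)\|\le C'.
\end{equation}

For $r>0$, put $\omega_r(s)=s\chi(s/r)$ and $\theta_r(s)=s-\omega_r(s)$. Both have derivative bounded by $C$. Also $|\omega_r|\le2r$, $\omega_r$ vanishes outside $(-2r,2r)$, and $\theta_r$ vanishes on $[-r,r]$. Let
\[
\hat z^{\,r}_{\pi,t}=\sum_{a\in\Lambda_{\pi_t}}\theta_r(p_{\pi,t}(a)).
\]
The same count of large entries shows that the gradient of $\hat z^{\,r}_{\pi,t}$ in its block has norm at most $C/r$. Define
\[
f_\Lambda=\avg_\pi\Phi(\hat z_\pi^{\,\tau^2}),\qquad
h_{\Lambda,\kappa}=\avg_\pi\sum_t\partial_t\Psi(\hat z_\pi^{\,\tau})\sum_a\mu_{\pi_t}(a)\,\omega_{\tau^2}(p_{\pi,t}(a)).
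\]
These functions depend only on their subscripts, and $\|\nabla f_\Lambda\|\le C'\tau^{-2}$.

Split $\nabla h_{\Lambda,\kappa}$ by the product rule. The \emph{main part} differentiates the factors $\omega_{\tau^2}$. By \eqref{eq:mu}, its $(\pi,t)$ block has norm at most $C|\partial_t\Psi(\hat z_\pi^{\,\tau})|$, so its norm is at most $C\gamma$. The \emph{remainder} differentiates the other factors. By \eqref{eq:mu} and $|\omega_{\tau^2}|\le2\tau^2$, its norm is at most $C'\tau^2(\tau^{-1}+1)\le C'\tau$. Both estimates hold for all $w,\Lambda,\kappa$. Taking $\tau$ small enough that $C'\tau\le1$ proves (b).

\subsection{Property (c)}

Fix $u$ and $w$. For a node $j$ of height $t$, call $a\ne u_j$ \emph{harmful} if, for some $\pi\ni j$,
\[
|p_{\pi,t}(a)|\ge\tau^2,\qquad\text{or}\qquad t\ge2\ \text{ and }\ |p_{\pi,t-1}(a-u_j+u_{\pi_{t-1}})|\ge1.
\]
There are at most $C'\tau^{-4}$ harmful pairs $(j,a)$. So the list contains one with probability at most $C'\tau^6$. The squared error in (c) is always at most $C'\tau^{-4}$, so this event contributes at most $C'\tau^2$.

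Now fix a list without harmful pairs. Near $w$, we have $\hat z^{\,r}_{\pi,t}=\theta_r(z_{\pi,t})$ for $r\in\{\tau^2,\tau\}$. At $w$, we have $\mu_j(a)=0$ for $a\ne u_j$. Write $z=z_\pi$ and $\mu=\mu_{\pi_t}(u_{\pi_t})$, and let $\theta_r$ act coordinatewise. Apart from the remainder, the $(\pi,t)$ block of the error is
\[
\Big[\theta_{\tau^2}'(z_t)\,\partial_t\Phi(\theta_{\tau^2}(z))+\mu\,\omega_{\tau^2}'(z_t)\,\partial_t\Psi(\theta_\tau(z))-\partial_t\Phi(z)\Big]\nabla_{w_{\pi,t}}z_t .
\]
Replacing the arguments $\theta_{\tau^2}(z)$ and $\theta_\tau(z)$ by $z$ changes this by at most $C'\tau$. We have $\theta_{\tau^2}'+\omega_{\tau^2}'=1$. Also, $\omega_{\tau^2}'(z_t)\ne0$ forces $|z_t|\le1$, where $\partial_t\Phi=\partial_t\Psi$. Up to $C'\tau$, the block therefore equals
\begin{equation}\label{eq:res}
-(1-\mu)\,\omega_{\tau^2}'(z_t)\,\partial_t\Psi(z)\,\nabla_{w_{\pi,t}}z_t .
\end{equation}
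Call $(\pi,t)$ \emph{active} if $|z_{\pi,t-1}|>2$; this includes $t=1$. By \eqref{eq:push}, the vector \eqref{eq:res} vanishes unless $(\pi,t)$ is active. On any path, the squared norms of the vectors \eqref{eq:res} sum to at most $C$, because $\|\nabla\Psi\|\le\gamma$.

Call a child of a node of height $t\ge2$ \emph{strong} if it lies on a path $\pi'$ with $(\pi',t)$ active. Call $\pi$ \emph{good} if it has no marked node and $\pi_t$ has a marked strong child for every active $(\pi,t)$ with $t\ge2$. On a good path, $\mu=1$ at $t=1$. At every other active $t$ we have $B_{\pi_t}(u_{\pi_t})\ge1$, so $1-\mu\le\xi$. A good path thus contributes at most $C\xi^2$.

Suppose a node of height $t$ has $k$ strong children. At most a fraction $k/M$ of the paths through it are active at $t$. None of its strong children is marked with probability $(1-\xi)^k$, and $k(1-\xi)^k\le1/\xi$. The expected fraction of paths that are not good is therefore at most $H\xi+H/(\xi M)=2H\xi$.

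Altogether, the mean squared error is at most $CH\xi+C'\tau^2$. Choosing $M$ large and then $\tau$ small proves (c). Neither choice depends on $Q$.

\subsection{Property (d)}

First suppose that the lists come from a reference law, independent of $u$, which includes every symbol independently with probability $\tau^{10}$.

Join all leaves to an extra \emph{ground} vertex with symbol $0$. A simple path from the root to the ground is a member of $\Pi$ followed by one more edge, so it has $H$ edges. A key discloses the differences of symbols across a set of edges, and this set contains exactly one edge of each such path. The edges disclosed by $H-1$ keys therefore do not connect the root to the ground.

Adding a constant to all symbols in the root's component preserves every disclosed value. The marks are independent of $u$. Hence the root's symbol is uniform given the keys, the lists, and $\hat w$. At $\hat w$, at most $R^2|\Pi|$ symbols $a$ satisfy $|p_{\pi,H}(a)|>2$ for some $\pi$. By \eqref{eq:large}, the event in (d) has probability at most $R^2|\Pi|/Q$.

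Let $n_0$ be the number of nodes. For every $u$, the true law of a list has density at most $\tau^{-10n_0}$ with respect to the reference law. So the true probability is at most $\tau^{-10n_0n}R^2|\Pi|/Q$. This is at most $1/8$ for large $Q$, which completes the proof of Lemma~\ref{lem:tree}.

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

We store the keys in the data at several scales. Supplying information rarely, and reweighting it to keep the gradient unbiased, is an idea of \cite{arj}. To make the sensing noise conceal the finer scales, we use a wiretap code \cite{wyner} obtained by the standard soft-covering argument \cite{hv}.

\subsection{A Code Concealed by Noise}

\begin{lemma}\label{lem:code}
Let $\mathcal Z$ be a finite set and $\iota>0$. For large $d$, there are disjoint nonempty sets $\mathcal C_z\subseteq\{\pm d^{-1/2}\}^d$, $z\in\mathcal Z$, with the following properties. Distinct points of their union are at distance at least $1$. If $c$ is uniform on $\mathcal C_z$, $\tilde c$ is uniform on the cube, and ${\bf n}\sim\cN({\bf 0},s^2{\bf I}/d)$ is independent with $s\ge10$, then the laws of $c+{\bf n}$ and $\tilde c+{\bf n}$ are within $\iota$ in total variation.
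\end{lemma}
\begin{proof}
For each $z$, draw $K_0=\lceil e^{d/20}\rceil$ independent uniform points of the cube. By Hoeffding's inequality, a given pair is at distance less than $1$ with probability at most $e^{-d/8}$. Since $(|\mathcal Z|K_0)^2e^{-d/8}\to0$, all points are separated with probability tending to one.

Let $\phi_c$ be the density of $\cN(c,100{\bf I}/d)$, and let $\bar\phi$ be its average over the cube. Let $c,c'$ be independent and uniform on the cube. The expected $\chi^2$-divergence of the mixture for $z$ from $\bar\phi$ is at most
\[
\frac1{K_0}\E\int\frac{\phi_c^2}{\bar\phi}\le\frac1{K_0}\E\int\frac{\phi_c^2}{\phi_{c'}}=\frac1{K_0}\E\,e^{d\|c-c'\|^2/100}\le e^{d/25-d/20}\to0,
\]
where the first inequality is Jensen's. Markov's inequality and a union bound over $\mathcal Z$ give the claim for $s=10$. Further independent noise cannot increase total variation.
\end{proof}

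\subsection{The Sampled Functions}

Apply Lemma~\ref{lem:tree} with $H=\lceil16L\Delta/\eps^2\rceil\le17L\Delta/\eps^2$ and $\zeta=1/(8n)$. Discard the levels with $q_l=0$. Choose an integer $m$ with $mq_l\ge1$ at all remaining levels, and put
\[
\hat q_l=\frac{\lceil mq_l\rceil}m\in[q_l,\min\{1,2q_l\}],\qquad
\lambda_l=\frac{s_l\sqrt{q_l}}{\sum_{l'}s_{l'}\sqrt{q_{l'}}}.
\]
Work on $W^m$ with squared norm $m^{-1}\sum_k\|w_k\|^2$, identified isometrically with $\mathbb R^N$. For a vector ${\bf u}=(u^1,\dots,u^m)$ of secrets, let
\[
\bar G_{\bf u}=\frac1m\sum_kG_{u^k}(w_k),\qquad\bar U=\frac1m\sum_kU(w_k).
\]
Given ${\bf u}$, each sample receives the following labels, all drawn independently.
\begin{itemize}
\item The \emph{top label} consists of a list $\Lambda^k$ for each $u^k$ and a flag. The flag equals ${\bf u}$ with probability $\zeta$ and is blank otherwise.
\item The \emph{label at level $l$} consists of a uniform subset $I_l\subseteq\{1,\dots,m\}$ of size $m\hat q_l$ and a fresh key $\kappa^{l,k}$ for $u^k$ for each $k\in I_l$.
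\end{itemize}
Let $e_{\bf u}=\bar G_{\bf u}-m^{-1}\sum_k\E_{u^k}[U+f_\Lambda+h_{\Lambda,\kappa}](w_k)$. Property (c) gives $\|\nabla e_{\bf u}\|\le\zeta$ everywhere. The labels determine the functions
\[
g_{\rm top}=\frac1m\sum_kf_{\Lambda^k}(w_k)+\frac{e_{\rm flag}}\zeta,\qquad
g_l=\frac{\lambda_l}{m\hat q_l}\sum_{k\in I_l}h_{\Lambda^k,\kappa^{l,k}}(w_k),
\]
where $e_{\rm blank}=0$. Since $\sum_l\lambda_l=1$, the function $\bar U+g_{\rm top}+\sum_lg_l$ has mean exactly $\bar G_{\bf u}$. By (b) and \eqref{eq:q}, for all labels and at all points,
\begin{equation}\label{eq:amp}
\|\nabla g_l\|\le C_0\lambda_l/\sqrt{\hat q_l}\le C_0s_l/\eps .
\end{equation}
By (b) and (c), the gradient of $\bar U+m^{-1}\sum_kf_{\Lambda^k}-\bar G_{\bf u}$ has root mean square at most $\zeta+C_0$. The flag term has gradient norm at most $1$. So the standard deviation of the sampled gradient is at most
\[
\zeta+C_0+1+C_0\sum_ls_l/\eps\le C\sigma/\eps.
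\]

Let $\eps'=c_1\eps$ for a small absolute constant $c_1$. For any function $g$ on $W^m$, write
\[
g^\sharp(\bw)=\frac{C_0\eps'^2}L\,g\Big(\frac{L\bw}{C_0\eps'}\Big).
\]
This rescaling multiplies gradient norms by $\eps'$. The objective $F=\bar G_{\bf u}^\sharp$ has an $L$-Lipschitz gradient and gap at most $17C_0^2c_1^2\Delta$. The rescaled sampled gradient has standard deviation at most $Cc_1\sigma$. Thus Assumptions~\ref{as:var}--\ref{as:smooth} hold for small $c_1$.

\subsection{The Data and the Loss}

Apply Lemma~\ref{lem:code} to the disjoint union of all label sets, with $\iota=1/(8n(\bar J+1))$. These label sets include the values possible under every ${\bf u}$. Put $D_l=s_l/(10A)$, and let $D_{\rm top}\ge8D_{\bar J}$ be large. Encode each label by an independent uniform codeword from its set. The clean sample is
\[
\bx=D_{\rm top}c_{\rm top}+\sum_lD_lc_l .
\]
This defines the data law $\mathcal P_{\bf u}$.

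A \emph{prefix} $\beta$ is a choice of a top codeword, followed by codewords for zero or more successive levels, from the highest downward. Let $\bx_\beta$ be the corresponding partial sum. Let $D_\beta$ be the scale of its last codeword, and let $g_\beta$ be the function at that level, which the prefix determines. Define
\[
\cF(\bw;\bx)=\bar U^\sharp(\bw)+\sum_\beta\chi\Big(\frac{4\|\bx-\bx_\beta\|}{D_\beta}\Big)\,g_\beta^\sharp(\bw).
\]
The sum is finite and does not depend on ${\bf u}$.

The cutoff for $\beta$ equals $1$ on the inner ball of radius $D_\beta/4$ about $\bx_\beta$. It vanishes outside the open outer ball of radius $D_\beta/2$. Prefixes that differ only in their last codeword have disjoint outer balls. The outer ball of a one-step extension of $\beta$ lies within $\frac32\cdot\frac18D_\beta<D_\beta/4$ of $\bx_\beta$, hence in the inner ball of $\beta$. This has two consequences.

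First, at a clean sample, the cutoffs of its own prefixes equal $1$ and all others vanish. So $\cF(\cdot\,;\bx)=(\bar U+g_{\rm top}+\sum_lg_l)^\sharp$, as required.

Second, at any $\bx\in\mathbb R^d$, at most one cutoff has a nonzero gradient. The mixed Hessian thus has rank at most one, and its Frobenius norm is at most $C\|\nabla g^\sharp_\beta\|/D_\beta$ for that $\beta$. Below the top level, \eqref{eq:amp} bounds this by $Cc_1A$, which is at most $A$ for small $c_1$. At the top level it is at most $A$ for large $D_{\rm top}$, because there are finitely many top functions and their gradients are bounded. Hence Assumption~\ref{as:hess} holds everywhere.

\subsection{Counting the Exposed Keys}

Draw ${\bf u}$ uniformly and run the learner. Call level $l$ of sample $i$ \emph{exposed} if $r_i\le s_l$, and \emph{hidden} otherwise. The total noise in the sample is $\cN({\bf 0},(r_i/A)^2{\bf I}/d)$, and $r_i/A\ge10D_l$ at each hidden level.

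Consider a modified experiment in which every hidden codeword is replaced by an independent uniform point of the cube. Condition on the past, on $r_i$, and on the labels of sample $i$. The codewords are then independent, so Lemma~\ref{lem:code} lets us replace the hidden ones one at a time. The law of the observation changes by at most $(\bar J+1)\iota$ in total variation. Summing over at most $n$ samples, the joint laws of secrets, labels, decisions, observations, and output in the two experiments differ by at most $1/8$.

Fix a component $k$. Let $X_k$ count the exposed pairs $(i,l)$ whose subset $I_l$ contains $k$. The subsets of sample $i$ are independent of $r_i$ and of the decision to take that sample. In the true experiment, \eqref{eq:budget} therefore gives
\[
\E X_k=\E\sum_l\hat q_l\,n(s_l)\le2L\Delta/\eps^2\le H/8 .
\]
Let $\mathcal E_k$ be the event that $X_k<H$ and all flags are blank. By Markov's inequality, its complement has probability at most $1/8+n\zeta=1/4$.

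Write $\hat w=L\hat\bw/(C_0\eps')$, and let $\mathcal S_k$ be the event $\|\nabla G_{u^k}(\hat w_k)\|^2<1/50$. The modified experiment can be simulated from $n$ lists and $H-1$ keys for $u^k$, up to the moment at which $\mathcal E_k$ fails. The simulator draws the other secrets and all remaining randomness itself. It uses one supplied list per sample and one supplied key per pair counted by $X_k$. Hidden keys are not needed, since they do not affect the observations. If $\mathcal E_k$ fails, the simulator outputs $0$.

By (d), the event $\mathcal S_k\cap\mathcal E_k$ has probability at most $1/8$ in the modified experiment. In the true experiment, it follows that
\[
\Pr(\mathcal S_k)\le\tfrac18+\tfrac18+\tfrac14=\tfrac12 .
\]
Averaging over $k$ gives $\E\|\nabla F(\hat\bw)\|^2\ge\eps'^2/100$. This is an average over ${\bf u}$, so the bound holds for some ${\bf u}$. Lemma~\ref{lem:conv} follows with $c_0=c_1^2/100$.

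\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

For the upper bound, apply Theorem~\ref{thm:upper} with $\eps=\eps_*$ if $\eps_*^2\le L\Delta$. Otherwise output ${\bf 0}$, for which Assumptions~\ref{as:gap} and~\ref{as:smooth} give $\|\nabla F({\bf 0})\|^2\le2L\Delta$.

For the lower bound, apply Lemma~\ref{lem:conv} with $\eps=\min\{\eps_*/3,\sqrt{L\Delta}\}$. If $n(\eps)=0$, take $q_0=1$ and all other $q_l=0$. Then \eqref{eq:q} and \eqref{eq:budget} hold.

If $n(\eps)>0$, put
\[
Z=\sum_{l=0}^{\bar J}\frac{s_l^2}{n(s_l)},\qquad\sqrt{q_l}=\frac{\eps s_l}{Z\,n(s_l)}\le\frac\eps{s_l}\le1 .
\]
Then \eqref{eq:q} holds with equality, and $\sum_lq_ln(s_l)=\eps^2/Z$. The intervals $[s_l,8s_l]$ cover $[\eps,\sigma]$, so $\cI(\eps)\le32Z$. For every $a\in[\eps,\eps_*)$, we have $L\Delta\cI(\eps)\ge L\Delta\cI(a)>a^4$. Letting $a\uparrow\eps_*$ gives
\[
32L\Delta Z\ge\eps_*^4\ge81\eps^4 .
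\]
Thus $\eps^2/Z\le L\Delta/\eps^2$, which is \eqref{eq:budget}. In both cases, $R^*\ge c_0\eps^2\ge(c_0/9)\min\{\eps_*^2,L\Delta\}$.

\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

\emph{Part 1.} On $[a_{j-1},a_j)$ we have $n(r)\ge n_j$. Hence
\[
\cI(\eps)\le\sum_j\frac{a_j^2}{2n_j}\le\frac{\eps^4}{2L\Delta}\sum_{j=1}^{m'}\Big(\frac1{m'}+2^{j-m'-1}\Big)\le\frac{\eps^4}{L\Delta},
\]
so $\eps_*\le\eps$. Since $\eps^2\le L\Delta$, rounding in \eqref{eq:design} at most doubles each count. Using $a_j\le\sigma e^{-(m'-j)}$, we obtain
\[
\sum_jn_j\le\frac{4L\Delta\sigma^2}{\eps^4}\sum_{i\ge0}(2/e^2)^i\le\frac{6L\Delta\sigma^2}{\eps^4}.
\]
The $j$th power is at most $\frac43A^2\delta_s^2/a_{j-1}^2$. So the energy is at most
\[
\frac83\cdot\frac{\tau_sL\Delta A^2\delta_s^2}{\eps^4}\,\big(m'e^{\ell/m'}\big)^2 .
\]
If $m\le\ell$, then $m'=m$ and $e^{\ell/m}\le3\sinh(\ell/m)$. If $m>\ell$, then $m'e^{\ell/m'}\le e^2\ell$, and $E_\infty\le E_m$. In both cases the energy is at most $CE_m(\eps)$.

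\emph{Part 2.} By \eqref{eq:dist}, the energy $E$ of any set of samples satisfies
\begin{equation}\label{eq:en}
\frac E{\tau_sA^2\delta_s^2}\ge\sum_ir_i^{-2}=2\int_0^\infty\frac{n(r)}{r^3}\,dr .
\end{equation}
If $n(\eps)=0$, then $\cI(\eps)=\infty$. Otherwise $n(r)$ has at most $m-1$ jumps in $(\eps,\sigma)$. Choose $\eps=t_0\le\dots\le t_m=\sigma$ such that $n(r)$ equals a constant $N_j>0$ on $(t_{j-1},t_j)$. By \eqref{eq:en}, the Cauchy--Schwarz inequality, and the convexity of $\sinh$ on $[0,\infty)$,
\begin{align*}
\frac{E\,\cI(\eps)}{\tau_sA^2\delta_s^2}
&\ge\Big(\sum_jN_j(t_{j-1}^{-2}-t_j^{-2})\Big)\Big(\sum_j\frac{t_j^2-t_{j-1}^2}{2N_j}\Big)\\
&\ge\frac12\Big[\sum_j\Big(\frac{t_j}{t_{j-1}}-\frac{t_{j-1}}{t_j}\Big)\Big]^2\ge2m^2\sinh^2\frac\ell m .
\end{align*}
In either case, $E\le E_m(\eps)$ implies $L\Delta\cI(\eps)\ge2\eps^4$. Hence $\eps_*>\eps$, and Theorem~\ref{thm:minimax} gives $R^*\ge c\eps^2$.

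\emph{Part 3.} In Lemma~\ref{lem:conv}, take $\sqrt{q_l}=\eps/((\bar J+1)s_l)$. This choice satisfies \eqref{eq:q} and does not depend on the learner. On every run,
\[
\sum_lq_l\,n(s_l)=\frac{\eps^2}{(\bar J+1)^2}\sum_i\sum_{l:\,s_l\ge r_i}s_l^{-2}\le\frac{2\eps^2}{(\bar J+1)^2}\sum_ir_i^{-2}.
\]
By \eqref{eq:en}, the energy budget gives $\E\sum_ir_i^{-2}\le L\Delta\ell^2/(9\eps^4)$. Since $\bar J+1\ge\ell/\ln8$ and $2\ln^28<9$, condition \eqref{eq:budget} holds. Lemma~\ref{lem:conv} completes the proof.

\end{document}
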